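# Shapley vs. Leave-One-Out: For Which Learners and Validation Sets Does Data Importance Preserve Order?

Claude

*Autonomous unpublished manuscript*

## Abstract

An importance score should rank one training point above another when the first helps more in combination with other data. Jia et al. proved an order-preservation property of this kind for the Shapley value of the unweighted $K$-nearest neighbor ($K$NN) classifier. Their result requires a single validation point, or several that all agree on the pair being compared.

*Which other learners have this property? What remains of it when the validation points disagree?* For one validation point, we extend the property to all *ranked averaging rules*, which include weighted $K$NN and normalized kernel classifiers. With three or more classes and two basic conditions on labels, no other learner has it. Apart from a degenerate case, it holds for every validation set exactly when the learner is additive. We then prove a quantitative version for every ranked averaging rule, validation set and data distribution. For $K$NN with $N$ training points and a fresh sample of uniformly random size, the worst-case regret of ranking by the Shapley value is $\Theta(1/(N\sqrt K))$. This rate is minimax optimal among all importance measures. The corresponding rate for leave-one-out is $\Theta(\log(N/K)/N)$.

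## 1. Introduction

The leave-one-out (LOO) value and the Shapley value [2, 4] are computed on one dataset, but they are used to choose points that will be combined with other data. Jia et al. [1] therefore call a score *order-preserving* at two points if it ranks them as their expected gains on a random set $T$ do. Their Theorem 2 shows that, for one validation point, the $K$NN-Shapley value orders pairs throughout the training set, whereas the guarantee for LOO is confined to the $K$ nearest neighbors. That theorem leaves two questions open.

**Q1: $K$NN vs. General Learners?** Later work gives sufficient conditions for Shapley rankings to be reliable. Wang et al. [5] show that they are optimal for selection when the utility is a monotone transform of a modular function, and that they can be uninformative for unrestricted utilities. Even the 2NN utility lies outside their class: adding one right and one wrong near neighbor helps a set of wrong points and hurts a set of right ones. Tian et al. [6] treat a single validation point under the assumption that each training point is always helpful or always harmful. *Can we identify all learners for which the Shapley value preserves order?*

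**Q2: One Validation Point vs. Many?** The extension in [1] to several validation points requires all of them to order the pair in the same way. This fails whenever the two training points have different labels and both labels occur in the validation set.

A statistical approach is to compare the Shapley value with its expectation, the distributional Shapley value [7]. Kwon and Zou [8] analyze the fluctuations through U-statistics, for subset sizes $o(\sqrt N)$ and under a variance-ratio condition. Liu et al. [9] obtain population limits for smooth learning procedures, and Tamine et al. [10] identify a leading term of order $\log N/N$ in dataset valuation. Wang, Yang and Ma [11] give rates for private estimation of threshold-$K$NN values under density assumptions. *Is there a finite-sample ranking guarantee that needs no unanimity, smoothness or bound on the dimension?*

**Technical Contributions.**

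- We extend [1, Theorem 2] to all ranked averaging rules and all laws of $T$, with an exact condition for strictness. We prove the converse for label-symmetric learners with at least three classes that predict only labels they have seen (Theorem 2).
- We show that a nondegenerate learner avoids reversals on every validation set if and only if it is additive (Theorem 3). For $K$NN, a guarantee covering all validation sets must therefore allow some error.
- We bound this error for every ranked averaging rule and every validation set (Theorem 4). For $K$NN and uniformly random $|T|$, the Shapley value is minimax optimal up to an absolute constant, and LOO is worse by a factor of order $\sqrt K\log(N/K)$ (Theorem 5).

## 2. Background: Learners and Data Importance Measures

Let $\mathcal X$ be a feature space, $\{1,\dots,C\}$ the labels with $C\ge2$, and $\mathcal Z=\mathcal X\times\{1,\dots,C\}$. Training and validation sets are finite multisets in $\mathcal Z$. We write $S+z$ and $S-z$ for adding and removing one copy of $z$, and $X_S$ for the multiset of features of $S$.

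A *learner* assigns to each training set $S$ and query $x$ nonnegative numbers $p_S(y\mid x)$. Their sum over $y$ is a number $m_{|S|}\le1$ that depends only on $|S|$. Usually $m_n=1$; smaller values accommodate the convention of [1] for sets with fewer than $K$ points. The utility and the gain of $z$ over $z'$ are
$$
U(S)=\frac1{|D_{\rm val}|}\sum_{(x,y)\in D_{\rm val}}p_S(y\mid x),
\qquad
\Delta_{z,z'}(S)=U(S+z)-U(S+z').
$$
We drop the subscript of $\Delta$ when the pair is clear. Functions and order relations are assumed measurable whenever we integrate them.

### 2.1. Leave-One-Out and Shapley Values

Let $D=\{z_1,\dots,z_N\}$ with $z_i=(x_i,y_i)$. The two measures are
$$
\nu_{\rm loo}(z_i)=U(D)-U(D-z_i),\qquad
\nu_{\rm shap}(z_i)=\frac1N\sum_{S\subseteq D-z_i}\frac{U(S+z_i)-U(S)}{\binom{N-1}{|S|}},
$$
where subsets are counted by their indices. Let $\bar\Delta_n$ be the average of $\Delta_{z_i,z_j}$ over the $n$-point subsets of $D-z_i-z_j$. For a probability vector $\pi$ on $\{0,\dots,N-2\}$, define
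$$
\nu_\pi(z_i)=\sum_n\pi_n\binom{N-2}{n}^{-1}\sum_{S\subseteq D-z_i,\ |S|=n}U(S+z_i).
$$
Sets containing both points cancel in a difference, so
$$
\nu_\pi(z_i)-\nu_\pi(z_j)=\sum_n\pi_n\bar\Delta_n. \tag{1}
$$
Shapley differences are given by (1) with $\pi$ uniform ([2], restated in the appendix of [1]). LOO differences are given by (1) with $\pi$ concentrated at $N-2$.

### 2.2. The $K$NN Surrogate

The $K$NN learner gives weight $1/K$ to the label of each of the $\min\{K,|S|\}$ points nearest to the query. We break distance ties uniformly at random and average over the outcome.

**Theorem 1 (Jia et al. [3]).** *Let $N\ge K$, fix one validation point, and suppose $D$ is strictly ordered by proximity to it. Let $a_s\in\{0,1\}$ indicate that the point of rank $s$ has the validation label. Its $K$NN-Shapley value $\phi_s$ satisfies*
$$
\phi_N=\frac{a_N}{N},\qquad \phi_s=\phi_{s+1}+\frac{a_s-a_{s+1}}{\max\{K,s\}}.
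$$

## 3. Theoretical Comparison for General Learners and Validation Sets

We use two performance metrics. The first asks whether a pair is ever misordered, and the second measures the utility lost through misordering. All proofs are in the appendix.

### 3.1. Performance Metric 1: Exact Order-Preservation

**Definition 1.** For a measure $\nu$, a pair $z_i,z_j\in D$ and a random finite multiset $T$, consider
$$
\big(\nu(z_i)-\nu(z_j)\big)\cdot\mathbb E\,\Delta_{z_i,z_j}(T).
$$
As in [1], $\nu$ is *order-preserving* at the pair if this product is positive. It *reverses* the pair if the product is negative. It is *reversal-free* for $U$ if no choice of $D$, pair and $T$ produces a reversal.

The next lemma adapts a classical link between power indices and Isbell's desirability relation [12, 13]. See also [5] for its use in data selection.

**Lemma 1.** *The Shapley value is reversal-free for $U$ if and only if no function $\Delta_{z,z'}$ takes both a positive and a negative value. In that case:*

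1. *every $\nu_\pi$ is reversal-free;*
2. *the Shapley value ties $z_i,z_j$ only if $\Delta_{z_i,z_j}$ vanishes on all subsets of $D-z_i-z_j$;*
3. *at every untied pair, the Shapley value is order-preserving exactly when $\Pr[\Delta_{z_i,z_j}(T)\ne0]>0$.*

Our task is to find the learners that meet this criterion. They turn out to form a subclass of Stone's local averaging rules [14].

**Definition 2.** A learner is a *ranked averaging rule* if, for each query $x$, there are a total preorder $\succeq_x$ on $\mathcal X$ and weights $w_x\ge0$ such that
$$
p_S(y\mid x)=\sum_{(x_i,y_i)\in S}w_x(x_i;X_S-x_i)\,\mathbf 1[y_i=y],
$$
and, for every feature $t$ and multiset of features $R$,
$$
u\succeq_x u'\quad\Longrightarrow\quad w_x(t;R+u)\le w_x(t;R+u'). \tag{2}
$$

Thus promoting one point never increases the weight of another. Since the total weight is fixed, the promoted point's own weight cannot decrease. Condition (2) is a weak form of Tversky's order independence for choice probabilities [15].

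For examples, let $d_i$ and $r_i$ be the distance and rank of $x_i$ from the query in a set of size $n$, and take
$$
w_i=m_n\,\frac{\gamma_{r_i}\,g(d_i)}{\sum_k\gamma_{r_k}\,g(d_k)}.
$$
Here $\gamma_1\ge\dots\ge\gamma_n\ge0$, $\gamma_1>0$, and $g$ is positive and nonincreasing. Both $\gamma$ and $g$ may depend on $n$. Moving one point closer cannot increase any other numerator. It also cannot increase any order statistic of the distances, so it cannot decrease the denominator. Hence (2) holds, and it survives averaging over random tie-breaking. This family contains unweighted, rank-weighted and distance-weighted $K$NN, as well as Nadaraya–Watson classifiers with positive decreasing kernels.

For the converse we use two conditions.

- **(A1)** Permuting the label names in $S$ permutes $p_S(\cdot\mid x)$ in the same way.
- **(A2)** $p_S(y\mid x)=0$ if the label $y$ does not occur in $S$.

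**Theorem 2.**

*(a) For every ranked averaging rule and every single validation point $(x,y)$, the Shapley value is reversal-free, so all conclusions of Lemma 1 hold. If $y_i=y\ne y_j$, then for every $T$,*
$$
\mathbb E\,\Delta_{z_i,z_j}(T)\ge\mathbb E\min\{w_x(x_i;X_T),\,w_x(x_j;X_T)\}. \tag{3}
$$
*The Shapley value remains reversal-free if $U(S)$ is replaced by $h_{|S|}(U(S))$ for any nondecreasing functions $h_n:[0,1]\to[0,1]$.*

*(b) Let $C\ge3$ and assume (A1) and (A2). If the Shapley value is reversal-free for every single validation point, then the learner is a ranked averaging rule.*

To recover the $K$NN guarantee of [1], let $y_i=y\ne y_j$. Then $\Delta(\emptyset)=1/K$, so the Shapley value ranks $z_i$ strictly higher. The tail assumption of [1] gives positive probability to an i.i.d. set $T$ lying at least as far from $x$ as both points, and this makes (3) positive.

For the remaining pairs, Lemma 1 gives the exact condition for strictness. Some condition is needed, because the gain is zero if both points and all of $T$ have label $y$. The lemma also locates the weakness of LOO here: it never reverses a pair, but it ties all points beyond the $K$ nearest.

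Taking $h_n$ to be a threshold covers weighted majority vote with two classes. The multiclass case is different.

**Corollary 1.** *Let $C\ge3$.*

*(a) For plurality-vote $K$NN with $K\ge3$ and uniform tie-breaking, the Shapley value can reverse a pair even with one validation point.*

*(b) Suppose a learner meets the hypotheses of Theorem 2(b) and predicts a single label with probability one on every nonempty set with distinct features. On those sets it is the 1NN rule for the preorders $\succeq_x$.*

We now allow arbitrary validation sets. Regard $p_S$ as a vector in $\mathbb R^{\mathcal Z}$. Call a learner *nondegenerate* if, for some $S_0$, the vectors $p_{S_0+z}$, $z\in\mathcal Z$, do not all lie on one affine line. Call it *additive* if
$$
p_S=b_{|S|}+\lambda_{|S|}\sum_{z\in S}\kappa_z
$$
for vectors $b_n,\kappa_z\in\mathbb R^{\mathcal Z}$ and scalars $\lambda_n\ge0$. An example, for a kernel $0\le k\le1$, is the Parzen-type rule
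$$
p_S(y\mid x)=\frac1C+\frac1{|S|}\sum_{(x_i,y_i)\in S} k(x,x_i)\Big(\mathbf 1[y_i=y]-\frac1C\Big).
$$

**Theorem 3.** *For a nondegenerate learner with $C\ge2$, the following are equivalent.*

*(a) The Shapley value is reversal-free for every validation set.*

*(b) The Shapley value makes no reversal when the validation set has at most two distinct features and $T$ is an i.i.d. sample, of any fixed size, from any finitely supported distribution.*

*(c) The learner is additive.*

*In this case the Shapley and LOO values give the same ranking of $D$ whenever $\lambda_{N-1}>0$.*

This theorem needs neither (A1) nor (A2). It applies to $K$NN on any metric space containing two points $t\ne u$. Let $S_0$ consist of $K$ copies of $(t,1)$. Adding $(t,1)$, $(t,2)$ or $(u,2)$ makes $(p(2\mid t),p(2\mid u))$ equal to $(0,0)$, $(\frac1{K+1},\frac1{K+1})$ or $(0,\frac1K)$, so $K$NN is nondegenerate.

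It is not additive. At the query $t$, relabeling a point at $u$ moves weight $0$ if the other $K$ points are at $t$, and weight $\frac1{K+1}$ if they are at $u$. The unanimity requirement of [1] therefore cannot simply be dropped, even for i.i.d. $T$.

### 3.2. Performance Metric 2: Ranking Regret

Since reversals occur, we ask how much they cost. Let $D$ consist of $N\ge3$ independent draws from a distribution $P$. Independently, draw $n\sim\pi$ and then $T\sim P^n$. Put $G(z,z')=\mathbb E\,\Delta_{z,z'}(T)$ and $G=G(z_1,z_2)$. The validation set is fixed and need not be related to $P$.

**Definition 3.** Choose whichever of $z_1,z_2$ has the higher score under $\nu$, tossing a fair coin on a tie. The *ranking regret* and the *gap error* are
$$
\mathrm{Reg}(\nu)=\mathbb E\big[|G|\,\mathbf 1[\text{the point with smaller expected gain is chosen}]\big],
$$
$$
\mathrm{Err}(\nu)=\mathbb E\,\big|\nu(z_1)-\nu(z_2)-G\big|.
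$$

Whenever $\nu$ is not order-preserving, $|G|\le|\nu(z_1)-\nu(z_2)-G|$. Hence $\mathrm{Reg}(\nu)\le\mathrm{Err}(\nu)$, and for every $\varepsilon>0$,
$$
\Pr\big[\nu\text{ is not order-preserving at }z_1,z_2\text{ and }|G|\ge\varepsilon\big]\le\mathrm{Err}(\nu)/\varepsilon .
$$

**Theorem 4.** *There is an absolute constant $c_1$ such that the following hold for every validation set and every $P$.*

*(a) For every ranked averaging rule and every $\pi$,*
$$
\mathrm{Err}(\nu_\pi)\le c_1\sum_{n\ge1}\frac{\pi_n}{\sqrt{nN}}.
$$
*In particular, $\mathrm{Err}(\nu_{\rm shap})\le2c_1/N$ when $\pi$ is uniform.*

*(b) For $K$NN on any metric space, $N\ge K$ and uniform $\pi$,*
$$
\mathrm{Err}(\nu_{\rm shap})\le\frac{60}{N\sqrt K}.
$$

Neither bound depends on the dimension, the number of classes or the number of validation points. The next theorem shows that both have the right order. In it, a measure may be any randomized function of $D$ that knows the learner, the validation set and $\pi$.

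**Theorem 5.** *Consider the $K$NN learner. There is an absolute constant $c_2>0$ with the following properties.*

*(a) Let $N\ge400K$ and let $\pi$ be uniform. There are a finite Euclidean feature space and a validation set on which every measure has $\mathrm{Reg}(\nu)\ge c_2/(N\sqrt K)$ for some $P$.*

*(b) Let $K=1$ and let $\pi$ be concentrated at $n$, where $17\le n\le N-2$. The same statement holds with the bound $c_2/\sqrt{nN}$.*

*(c) Let $N\ge400K$ and let $\pi$ be uniform. On every instance, every measure has regret at most $2(1+\log(N/K))/(N-1)$. On some instance,*
$$
\mathrm{Reg}(\nu_{\rm loo})\ge\frac1{64N}\log\frac{N-2}{K}.
$$

For uniform $\pi$, the worst-case regret of the Shapley value is thus within a constant of the smallest possible, and that of LOO is within a constant of the largest possible. This comparison depends on the size law of $T$. For another law $\pi$, the guarantee in Theorem 4(a) belongs to the matching measure $\nu_\pi$.

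## 4. Conclusion

The order-preservation theorem of Jia et al. extends from unweighted $K$NN to all ranked averaging rules, and under (A1) and (A2) to no other multiclass learner. Requiring it on all validation sets forces a nondegenerate learner to be additive. Ranked averaging rules still satisfy a distribution-free approximate version on every validation set, and for $K$NN the Shapley value attains the minimax rate.

The approximate guarantees assume i.i.d. data and average over pairs. The lower bound in Theorem 5(a) uses a dimension that grows with $N/K$, and we have not determined the rate in fixed dimension.

## Appendix A. Proof of Theorem 2

**Proof of Lemma 1.** If $\Delta$ has one sign, all terms of (1) and $\mathbb E\Delta(T)$ share that sign weakly. An average of such terms is zero exactly when they vanish almost surely. This proves sufficiency and statements 1–3.

For necessity we use the following observation.

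> $(\ast)$ If $\Delta_{z,z'}\not\equiv0$, then the Shapley value separates $z$ and $z'$ in some dataset.

Indeed, take a smallest $S$ with $\Delta(S)\ne0$. In $D=S+z+z'$, formula (1) gives the Shapley difference $\Delta(S)/(|S|+1)$. If $\Delta$ takes both signs, a deterministic $T$ with the opposite sign gives a reversal. $\square$

**Proof of Theorem 2(a).** Fix $(x,y)$ and drop the subscript $x$. For $S$ of size $n$, let $U_S^+(u)$ be the utility after adding $(u,y)$. Let $U_S^-(u)$ be the utility after adding $u$ with any other label. Summing over the points of $S$,
$$
U_S^-(u)=\sum_{k:\,y_k=y}w(x_k;X_S-x_k+u),\qquad
U_S^+(u)=m_{n+1}-\sum_{k:\,y_k\ne y}w(x_k;X_S-x_k+u).
$$
Also $U_S^+(u)-U_S^-(u)=w(u;X_S)\ge0$. By (2), if $u\succeq u'$, then for every $S$,
$$
U_S^-(u)\le U_S^-(u')\le U_S^+(u')\le U_S^+(u). \tag{4}
$$
Any two labeled points are thus compared in the same direction for all $S$. This remains true after applying $h_{n+1}$, so Lemma 1 applies.

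In (4), the gap between a plus term and a minus term is at least the inner gap $w(u';X_S)$. This proves (3). Every gap is at most the outer one, which gives a bound we use later:
$$
|\Delta_{z_i,z_j}(S)|\le w(x_i;X_S)+w(x_j;X_S). \tag{5}
$$

**Proof of Theorem 2(b).** Fix the query $x$.

*Step 1: wrong labels are interchangeable.* Let $y,\ell,\ell'$ be distinct labels, and let $\sigma$ exchange $\ell$ and $\ell'$. Take the validation point $(x,y)$ and the pair $z=(u,\ell)$, $z'=(u,\ell')$. By (A1), $U(\sigma S)=U(S)$ for every $S$. Hence
$$
\Delta(\sigma S)=U(S+z')-U(S+z)=-\Delta(S).
$$
Lemma 1 forces $\Delta\equiv0$. For a fixed list of features $x_1,\dots,x_n$, the number $p_S(y\mid x)$ therefore depends on the labels only through $A=\{i:y_i=y\}$. Call it $F(A)$. By (A1), $F$ is the same function for every $y$.

*Step 2: $F$ is additive.* This is the argument used to characterize linear opinion pools [16, 17]. For disjoint $A,A'$, compare two labelings. The first gives label 1 to $A$, label 2 to $A'$ and label 3 to the rest. The second gives label 1 to $A\cup A'$ and label 3 to the rest. Both predictions have total mass $m_n$, so
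$$
F(A)+F(A')=F(A\cup A')+F(\emptyset).
$$
By (A2), $F(\emptyset)=0$, and so $F(A)=\sum_{i\in A}F(\{i\})$. The number $F(\{i\})\ge0$ depends only on $x_i$ and the multiset of the other features. Define it to be $w(x_i;X_S-x_i)$.

*Step 3: the preorder.* Fix $u,u'$ and $\ell\ne y$, and take the pair $(u,\ell),(u',\ell)$. Let $S$ consist of $(t,y)$ together with features $R$, all labeled $\ell$. Then
$$
\Delta(S)=w(t;R+u)-w(t;R+u').
$$
Declare $u\succeq u'$ if this difference is nonpositive for all $t$ and $R$. The relation is reflexive and transitive, it satisfies (2), and Lemma 1 makes it total. $\square$

**Proof of Corollary 1.** (a) Step 1 uses only (A1), which plurality vote satisfies. On three training points, changing the labels from $(1,2,2)$ to $(1,2,3)$ changes the probability of label 1 from $0$ to $1/3$. By Step 1, the Shapley value is not reversal-free.

(b) Suppose $x_i\succeq x_j$, and let $R$ be the remaining features. By (2) and the monotonicity of a point's own weight,
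$$
w(x_i;R+x_j)\ge w(x_i;R+x_i)\ge w(x_j;R+x_i).
$$
On a set with distinct features, each weight $F(\{i\})$ is 0 or 1, and the weights sum to 1. The point of weight 1 must therefore rank strictly above all others. $\square$

Part (b) is an analogue for learners of the dictatorship theorems in social choice, such as [18].

## Appendix B. Proof of Theorem 3

For an additive learner, $\Delta_{z,z'}(S)=\lambda_{|S|+1}(\bar\kappa_z-\bar\kappa_{z'})$, where the bar denotes the validation average. Lemma 1 gives (c)$\Rightarrow$(a), and (1) gives the statement about LOO. The implication (a)$\Rightarrow$(b) is immediate.

Assume (b). Step 1 below is in the spirit of the dimension arguments in [19]. Step 2 is the elementary rigidity of parallel drawings [20].

*Step 1: each replacement acts along one line.* Fix $z,z'$ and put $\delta(S)=p_{S+z}-p_{S+z'}$. Suppose that the vectors $\delta(S)$ span a space of dimension at least two. For $S=\{s_1,\dots,s_n\}$ with $n\ge1$, inclusion–exclusion gives
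$$
n!\,\delta(S)=\sum_{\emptyset\ne I\subseteq\{1,\dots,n\}}(-1)^{n-|I|}\,|I|^n\,\mathbb E\,\delta(T_I),
$$
where $T_I$ consists of $n$ independent uniform draws from $(s_i)_{i\in I}$. The empty set is itself an i.i.d. sample of size zero. So there are two samples $T_1,T_2$ of the kind allowed in (b) for which $\mathbb E\delta(T_1)$ and $\mathbb E\delta(T_2)$ are linearly independent.

These two vectors remain independent when restricted to some two coordinates. Hence there is a rational vector $q$ supported on those coordinates, which we scale to be integral, such that
$$
\langle q,\mathbb E\delta(T_1)\rangle>0>\langle q,\mathbb E\delta(T_2)\rangle .
$$
For every $x$ and $S$ we have $\sum_y\delta(S)(x,y)=0$. At each of the at most two features in the support of $q$, add a large integer to $q(x,y)$ for all labels $y$. This makes $q$ nonnegative and leaves the inner products unchanged.

Use $q$ as the multiplicities of a validation set. Then $\mathbb E\Delta(T_1)>0>\mathbb E\Delta(T_2)$, and by $(\ast)$ one of these samples produces a reversal. This contradicts (b). Therefore all $\delta(S)$ lie on one line through the origin.

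*Step 2: a common scale factor.* Put $\kappa_z=p_{S_0+z}$, and fix $\zeta_1,\zeta_2,\zeta_3\in\mathcal Z$ whose vectors $\kappa$ are not collinear. Fix $S$. By Step 1, whenever $\kappa_z\ne\kappa_{z'}$ there is a scalar $\lambda_{zz'}$ with
$$
p_{S+z}-p_{S+z'}=\lambda_{zz'}(\kappa_z-\kappa_{z'}).
$$
Summing this identity around a noncollinear triangle shows that its three scalars are equal. Let $\lambda(S)$ be the common value for the triangle $\zeta_1\zeta_2\zeta_3$. Every $\kappa_z$ lies off the line through at least one side of this triangle, and so forms a noncollinear triangle with that side. Consequently there is a vector $b(S)$ such that
$$
p_{S+z}=b(S)+\lambda(S)\kappa_z\qquad\text{for all }z.
$$

*Step 3: the factor depends only on the size.* Evaluate $p_{S+a+e}-p_{S+a+e'}-p_{S+a'+e}+p_{S+a'+e'}$ in two ways to get
$$
\big(\lambda(S+a)-\lambda(S+a')\big)(\kappa_e-\kappa_{e'})
=\big(\lambda(S+e)-\lambda(S+e')\big)(\kappa_a-\kappa_{a'}).
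$$
Given $a,a'\in\mathcal Z$, choose $e,e'$ among the $\zeta_k$ so that $\kappa_e-\kappa_{e'}$ is outside the span of $\kappa_a-\kappa_{a'}$. Then $\lambda(S+a)=\lambda(S+a')$.

Multisets of equal size are connected by single replacements, so we may write $\lambda(S)=\lambda_{|S|+1}$. The vector $p_S-\lambda_{|S|}\sum_{z\in S}\kappa_z$ is then unchanged by a replacement, and so equals some $b_{|S|}$. Here we set $\lambda_0=0$.

Finally, $\lambda_{|S_0|+1}=1$. Suppose some $\lambda_n<0$, and take a single validation point at which $\kappa_{\zeta_1}$ and $\kappa_{\zeta_2}$ differ. Then $\Delta_{\zeta_1,\zeta_2}$ has one strict sign on all sets of size $|S_0|$ and the opposite sign on all sets of size $n-1$. By $(\ast)$, this contradicts (b). $\square$

## Appendix C. Proof of Theorem 4

We use two standard inequalities.

- **Hoeffding [21].** Average a symmetric square-integrable function $H$ of $n$ arguments over all $n$-subsets of $M$ i.i.d. variables. The average has variance at most $(n/M)\operatorname{Var}H$.
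- **Efron–Stein [22, Theorem 3.1].** Let $\Phi$ be a square-integrable function of independent variables, and let $\Phi_k$ be any function that does not depend on the $k$th variable. Then $\operatorname{Var}\Phi\le\sum_k\mathbb E(\Phi-\Phi_k)^2$.

The score difference and $G$ are both averages over the validation set. By the triangle inequality it suffices to treat one validation point. Fix it and drop the subscript $x$.

Attach to each feature $u$ an independent mark $\xi$, uniform on $[0,1]$, and set
$$
V(u)=P_X\{t:t\succ u\}+\xi\,P_X\{t:t\sim u\},
$$
where $P_X$ is the feature distribution. Then $V(u)<V(u')$ implies $u\succeq u'$.

For $u\sim P_X$, the variable $V(u)$ is uniform on $[0,1]$. To see this, order marked features by rank and then by mark. Then $V(u)$ is the conditional probability that an independent copy comes before $u$, so $\mathbb EV^k=1/(k+1)$ for every $k$ by exchangeability.

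Exchangeability also shows that a random point joined to $n$ others has mean weight $m_{n+1}/(n+1)$. The main step is to show that (2) upgrades this to a bound on the root mean square.

**Lemma 2.** *There is an absolute constant $c_0$ such that, for every ranked averaging rule, every $n\ge1$, and independent $u\sim P_X$ and $R\sim P_X^n$,*
$$
\mathbb E_u\big(\mathbb E_R\,w(u;R)^2\big)^{1/2}\le c_0/n.
$$

*Proof.* For an integer $L\ge1$, call a marked $n$-point set $R$ *$L$-regular* if, for each $j\le n$, at least $j$ of its points have $V\le Lj/n$. Every $R$ is $n$-regular. Let $\Lambda(R)$ be the least such $L$. For $L\ge3$, the Chernoff bound gives
$$
\Pr[\Lambda>L]\le\sum_{j\ge1:\,Lj<n}\Pr[\mathrm{Bin}(n,Lj/n)\le j]\le\sum_{j\ge1}(Le^{1-L})^j\le2Le^{1-L}. \tag{6}
$$

Fix $L$, and let $J$ be the largest integer with $LJ<n$. For $1\le j\le J$ put
$$
M_j=\sup\{w(u;R):\ V(u)>Lj/n,\ R\text{ is }L\text{-regular}\},
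$$
with $\sup\emptyset=0$. We claim that $\sum_jM_j\le1$. This is trivial if $J=0$ or if no $L$-regular set exists.

Otherwise choose an admissible pair $(u_j,R_j)$ for each $j$. Let $b$ be a lowest-ranked feature among the finitely many that occur in these pairs. Let $R^*$ consist of $u_1,\dots,u_J$ and $n-J$ copies of $b$.

For $j\le J$, the point of $R_k$ with the $j$th smallest $V$ has $V\le Lj/n<V(u_j)$, so it ranks at least as high as $u_j$. The remaining points of $R_k$ rank at least as high as $b$. Thus $R^*$ is obtained from $R_k$ by demotions, and (2) gives
$$
w(u_k;R_k)\le w(u_k;R^*)\le w(u_k;R^*-u_k+b).
$$
The right-hand sides, for $k=1,\dots,J$, are the weights of different members of the single set $R^*+b$. Their sum is at most 1. Taking suprema proves the claim.

Define $W_L(u)=1$ if $V(u)\le L/n$, and $W_L(u)=M_j$ if $Lj/n<V(u)\le L(j+1)/n$. The claim gives $\mathbb EW_L\le2L/n$. By construction $w(u;R)\le W_{\Lambda(R)}(u)$. Therefore
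$$
\mathbb E_u\big(\mathbb E_R\,w(u;R)^2\big)^{1/2}
\le\sum_L\Pr[\Lambda=L]^{1/2}\,\mathbb EW_L
\le\frac2n\sum_LL\Pr[\Lambda=L]^{1/2}.
$$
By (6), the last sum is bounded by an absolute constant. $\square$

**Proof of Theorem 4(a).** Given $z_1,z_2$, the average $\bar\Delta_n$ is a U-statistic in the other $N-2$ points, as in [8]. Its mean $G_n$ is the expected gain on $T\sim P^n$. For $n=0$ it equals its mean. For $n\ge1$, Hoeffding's bound, (5) and Lemma 2 give
$$
\mathbb E|\bar\Delta_n-G_n|
\le\sqrt{\frac n{N-2}}\;\mathbb E_{z_1,z_2}\big(\mathbb E_{T\sim P^n}\Delta(T)^2\big)^{1/2}
\le\frac{2c_0}{\sqrt{n(N-2)}}\le\frac{2\sqrt3\,c_0}{\sqrt{nN}}.
$$
Sum against $\pi$ using (1), and take $c_1=2\sqrt3\,c_0$. For uniform $\pi$,
$$
\frac1{N-1}\sum_{n=1}^{N-2}\frac1{\sqrt{nN}}\le\frac{2\sqrt{N-2}}{(N-1)\sqrt N}\le\frac2N .
$$

**Proof of Theorem 4(b).** Use the marks to break distance ties. Let $\Gamma$ be the Shapley difference of $z_1,z_2$ under the resulting strict order, and let $\mathcal F$ be generated by $z_1,z_2$ and their marks. By linearity, (1), and independence of the marks,
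$$
\nu_{\rm shap}(z_1)-\nu_{\rm shap}(z_2)-G=\mathbb E\big[\Gamma-\mathbb E[\Gamma\mid\mathcal F]\ \big|\ D\big].
$$
Let $\Phi$ be the Shapley value of $z_1$ under the strict order. Jensen's inequality and the symmetry between $z_1$ and $z_2$ give
$$
\mathrm{Err}(\nu_{\rm shap})\le2\,\mathbb E\sqrt{\operatorname{Var}(\Phi\mid\mathcal F)}. \tag{7}
$$

Put $f(s)=1/\max\{K,s\}$ and $e_s=f(s-1)-f(s)$ for $s\ge2$. Thus $e_s=0$ for $s\le K$ and $e_s=1/(s(s-1))$ for $s>K$. If $z_1$ has rank $r$, summing the recursion in Theorem 1 gives
$$
\Phi=a_rf(r)-\sum_{s>r}a_se_s .
$$
Let $\Phi^{(t)}$ be this same expression, evaluated on the list with the point of rank $t\ne r$ deleted. With $k=\max\{r,t\}$, both cases $t<r$ and $t>r$ give
$$
\Phi-\Phi^{(t)}=-a_ke_k-\sum_{s>k}a_s(e_s-e_{s-1}).
$$
The sequence $e_s$ is zero up to $K$ and decreasing from $K+1$ on. Hence
$$
|\Phi-\Phi^{(t)}|\le2e_{\max\{k,K+1\}}\le4f(k)^2 .
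$$
Writing $\rho=\max\{K,r\}$, we have
$$
\sum_tf(\max\{r,t\})^4\le\rho\cdot\rho^{-4}+\sum_{t>\rho}t^{-4}\le\tfrac43f(r)^3.
$$
Apply Efron–Stein to the marked points $z_3,\dots,z_N$, deleting each in turn. This yields
$$
\operatorname{Var}(\Phi\mid\mathcal F)\le22\,\mathbb E[f(r)^3\mid\mathcal F].
$$

Let $v=V(x_1)$. Given $\mathcal F$, we have $r\ge Q+1$ with $Q\sim\mathrm{Bin}(N-2,v)$. The identity
$$
\frac{\binom{N-2}{k}}{(k+1)(k+2)(k+3)}=\frac{\binom{N+1}{k+3}}{(N-1)N(N+1)}
$$
gives, for $N\ge3$,
$$
\mathbb E[r^{-3}\mid\mathcal F]\le\mathbb E\Big[\frac6{(Q+1)(Q+2)(Q+3)}\,\Big|\,\mathcal F\Big]\le\frac6{(N-1)N(N+1)v^3}\le\frac7{(Nv)^3}.
$$
Also $f(r)\le1/K$. Since $v$ is uniform, splitting the integral at $v=K/N$ shows that (7) is at most
$$
2\sqrt{22}\int_0^1\min\big\{K^{-3/2},\sqrt7\,(Nv)^{-3/2}\big\}\,dv
\le\frac{2\sqrt{22}\,(1+2\sqrt7)}{N\sqrt K}\le\frac{60}{N\sqrt K}.\qquad\square
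$$

## Appendix D. Proof of Theorem 5

We use the fact that $\Pr[\mathrm{Bin}(n,q)\ge k]\ge1/2$ for every integer $k\le nq$ [23]. Parts (a) and (b) use the standard reduction to two-point testing, together with Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ [24].

**Construction for (a) and (b).** Let $17\le B\le N$, and let the features $1,\dots,B$ be the vertices of a regular simplex. The validation set is $\{(b,1):b\le B\}$. Put $\theta=\frac14\sqrt{B/N}$. For $\sigma\in\{\pm1\}^B$, let $P_\sigma$ draw the feature $b$ uniformly. It assigns label 1 with probability $\eta_b=(1+\theta\sigma_b)/2$, and label 2 otherwise.

*The gain.* Take $z=(b,1)$ and $z'=(b',1)$ with $b\ne b'$. Validation points other than $b,b'$ are equidistant from the two and contribute zero.

At the query $b$, the gain is the weight lost by the label-2 points of $T$ when the added point moves from $b'$ to $b$. Let $J$ be the number of points of $T$ at $b$. Together these points lose weight $\mathbf 1[J\ge K]/(J+1)$. The other points of $T$ lose at most $1/K$ in total, in equal shares. Denote the expectations of these two losses by
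$$
\alpha=\mathbb E\,\frac{\mathbf 1[J\ge K]}{J+1}\qquad\text{and}\qquad\beta\in[0,1/K].
$$
They depend on neither $b$ nor $\sigma$. The expected gain at the query $b$ is
$$
\alpha(1-\eta_b)+\frac{\beta}{B-1}\sum_{k\ne b}(1-\eta_k).
$$
Subtracting the corresponding expression for $b'$ and dividing by $B$ gives
$$
G(z,z')=\frac{\eta_{b'}-\eta_b}{B}\,A,\qquad A=\alpha-\frac{\beta}{B-1}. \tag{8}
$$
We will choose $B$ so that $A>0$.

*Testing.* Draw $\sigma$ uniformly. Consider the event that $z_1,z_2$ both have label 1 and have distinct features $b,b'$ with $\sigma_b\ne\sigma_{b'}$. Its probability is
$$
\Big(1-\frac1B\Big)\cdot\frac12\cdot\frac{1-\theta^2}{4}\ge\frac1{10}.
$$
Condition on this event, on $b,b'$, and on all other signs. The two possible values of $(\sigma_b,\sigma_{b'})$ are equally likely. By (8), they give gains $\pm\theta A/B$. The KL divergence between the two laws of $z_3,\dots,z_N$ is
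$$
(N-2)\,\frac2B\,\theta\log\frac{1+\theta}{1-\theta}\le\frac{6N\theta^2}{B}=\frac38 .
$$
Their total variation distance is at most $1/2$, so any rule chooses the worse point with conditional probability at least $1/4$. Hence, for some $\sigma$,
$$
\mathrm{Reg}(\nu)\ge\frac{\theta A}{40B}=\frac{A}{160\sqrt{BN}}. \tag{9}
$$

*Choice of $B$.* Given $|T|=n\ge KB$, we have $\Pr[J\ge K]\ge1/2$. Cauchy–Schwarz then gives
$$
\mathbb E\Big[\frac{\mathbf 1[J\ge K]}{J+1}\,\Big|\,|T|=n\Big]\ge\frac1{4(n/B+1)}.
$$

For (a), take $B=\lfloor N/(4K)\rfloor$, so that $B\ge100$ and $B\ge N/(5K)$. At least half of the sizes satisfy $n\ge N/4\ge KB$, and all satisfy $n/B+1\le6K$. Thus $\alpha\ge1/(48K)$ and
$$
A\ge\frac1{48K}-\frac1{99K}\ge\frac1{96K}.
$$
Since $\sqrt{BN}\le N/(2\sqrt K)$, inequality (9) proves (a).

For (b), take $B=n$. Then $\alpha\ge1/8$ and $A\ge1/16$, and (9) proves (b).

**Proof of (c).** For $K$NN, a random point joined to $n$ others has mean weight $1/\max\{K,n+1\}$. By (5), every measure satisfies
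$$
\mathrm{Reg}(\nu)\le\mathbb E|G|\le\frac2{N-1}\sum_{k=1}^{N-1}\frac1{\max\{K,k\}}\le\frac{2(1+\log(N/K))}{N-1}.
$$

For the lower bound, let the feature be uniform on $[0,1]$ and let the label be independent and uniform on $\{1,2\}$. Take the validation point with feature 0 and label 1. A point at $u$ has expected weight
$$
W(u)=\frac1{K(N-1)}\sum_{n=0}^{N-2}\Pr[\mathrm{Bin}(n,u)<K].
$$
Up to an additive constant, $\mathbb EU(T+(u,y))$ equals $(\mathbf 1[y=1]-\frac12)W(u)$. Thus $|G|=(W(x_1)+W(x_2))/2$ whenever $y_1\ne y_2$.

Put $\tau=K/(N-2)\le1/2$, and let $u\ge\tau$. At least $K/(2u)$ of the sizes satisfy $n\le K/(2u)$. For each of them, Markov's inequality gives $\Pr[\mathrm{Bin}(n,u)<K]\ge1/2$. Therefore $W(u)\ge1/(4Nu)$.

With probability at least $1/2$, independently of $z_1,z_2$, at least $K$ of the other training features lie below $\tau$. If also $x_1,x_2\ge\tau$, both LOO values are zero, and the coin chooses the worse point half of the time. The labels differ with probability $1/2$. Combining these factors,
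$$
\mathrm{Reg}(\nu_{\rm loo})\ge\frac18(1-\tau)\int_\tau^1W(u)\,du\ge\frac1{64N}\log\frac{N-2}{K}.\qquad\square
$$
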